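# Successor Feature Sets: The Size of the Smallest Equivalent MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A successor feature set records the discounted features that policies can achieve, and with them the optimal value of every linear reward. In a large or partially observed environment, the usual way to get this information is to build a small MDP and solve it instead. We determine how small that MDP can be. For discount $\gamma$, accuracy $\epsilon$, and polynomially many features, the worst-case size is

$$\exp\left((1+o(1))\,\frac{\ln^2(1/\epsilon)}{\ln(1/\gamma)}\right).$$

The upper bound comes from sparse sampling. Our contribution is the lower bound, which holds for every MDP whose features are averages of the environment's features. Its states, actions and transitions may be chosen freely, with full knowledge of the environment and unlimited computation. So, in the worst case, no method of abstraction improves on a random tree, even in the leading constant of the exponent. A bound of the same order holds for models with signed features and much longer horizons. The hard environment is a two-action POMDP of polynomial size.

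## 1 Introduction

We determine the size of the smallest MDP that can stand in for an environment on a whole linear family of tasks. The object to be preserved is the *successor feature set* of Brantley, Mehri and Gordon (2021). At a given start state, this is the convex set of discounted feature vectors that policies can achieve. Two environments have nearly the same set exactly when they have nearly the same optimal value for every linear reward.

Brantley et al. compute this set in small environments. They identify the size of its representation as the main barrier to scaling, and leave large environments open. The obvious plan is to replace a large environment by a small model and run their dynamic program there. Work on abstraction and value equivalence rests on the same hope: a model that only has to serve $d$ features should be able to discard nearly everything else.

Sparse sampling (Kearns, Mansour and Ng 2002) gives a model whose size is independent of the environment's, but quasi-polynomial in $1/\epsilon$. That model is a tree, drawn blindly, which never reuses a state. One might expect a carefully designed model to do far better. Roughly, we show that it cannot.

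It is easy to defeat a particular construction. Suppose that each step shows a fresh random symbol, and that the features are the payoffs of fair bets on the next one. A sampled tree with few children per node makes the bets profitable. But the true successor feature set is $\{0\}$, so a one-state model is exact. The difficulty is to rule out *every* model, including those whose states and actions mean nothing in the environment. Counting parameters cannot do this, since our hard environment has a short description.

To summarize, we contribute a sharp lower bound on the size of a model, a quasi-polynomial bound for a much wider class of models, and consequences for few features and fixed horizons. To our knowledge, no superpolynomial bound for arbitrary models was known in this setting. Complete proofs are in the supplementary material.

## 2 Background and Notation

### Environments

An environment has an arbitrary state space, $A$ actions, a start state $q_1$, and bounded features $f(q,a)\in\mathbb R^d$. A POMDP or PSR is an environment whose state is its belief or predictive state. Policies may randomize and depend on history. Define

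$$K=\overline{\left\{\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}f(q_t,a_t)\ :\ \pi\text{ a policy}\right\}}.$$

In the notation of Brantley et al., $K=\Phi q_1$. The optimal value of the reward $r^Tf$ is $V_r=\max_{x\in K}r^Tx$. We consider all linear rewards bounded by one:

$$\mathcal R=\{r:\ |r^Tf(q,a)|\le1\text{ for all }q,a\}.$$

### Models

A *model* is a finite MDP with an initial distribution and features in $\mathbb R^d$. Each state may have any finite set of actions. The *size* $N$ is the number of state–action pairs. Unless we say otherwise, the discount is $\gamma$.

Write $\hat K$ and $\hat V_r$ for the model's set and values. We have an *$\epsilon$-model* if $|\hat V_r-V_r|\le\epsilon$ for all $r\in\mathcal R$. A model is *proper* if its feature vectors lie in the closed convex hull of $0$ and the environment's feature vectors. We require no map between the states, actions or policies of the two systems.

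Throughout, $\ell=\ln(1/\epsilon)$. Asymptotic notation refers to $\epsilon\to0$, with $\gamma$ and $A$ fixed.

## 3 The Smallest Model

**Theorem 1.** *Fix $\gamma\in(0,1)$.*

*(a) Every environment has a proper $\epsilon$-model with*
$$\ln N\le \frac{\ell^2}{\ln(1/\gamma)}+\ln d+O(\ell\ln\ell).$$

*(b) For every small enough $\epsilon$, there is a POMDP with two actions and at most $\epsilon^{-8}$ states, $\epsilon^{-2}$ observations and $\epsilon^{-4}$ features, all of whose proper $\epsilon$-models have*
$$\ln N\ge \frac{\ell^2}{\ln(1/\gamma)}-O(\ell\ln\ell).$$

Part (a) is a routine uniform version of sparse sampling. Part (b) is the main result.

A designer might try to escape it by using negative features to cancel errors, or by giving the model many steps for each real one. This can change only the constant in the exponent, over a wide range of parameters.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $p=\epsilon^{-1/600}$. For every small enough $\epsilon$, there is a POMDP within the size limits of Theorem 1(b) with the following property. Every $\epsilon$-model with feature entries in $[-e^{p},e^{p}]$, and with any discount $\hat\gamma\le1-1/p$, has*
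$$\ln N\ge\frac{\ell^2}{100\ln(1/\gamma)}.$$

The cost here comes from keeping a model. For any single reward, the optimal value can be estimated to root-mean-square error $\epsilon$ with only $\epsilon^{-O(1)}$ simulator calls (Beck et al. 2025).

## 4 Special Cases

Many familiar representations are proper models. State aggregation, belief grids and finite windows of history all assign averaged features to a finite set of states. A list of successor feature vectors $\phi_1,\ldots,\phi_N$ is a model with one state, where action $i$ emits $(1-\gamma)\phi_i$. Placing a lookahead tree in front of such lists gives another proper model. Theorem 1(b) applies to all of these, however they are optimized or combined.

Polynomial size is impossible even when there are very few features.

**Corollary 3.** *Fix $\gamma\in(0,1)$. For every small enough $\epsilon$, there is a two-action POMDP with $\ell^{O(1)}$ states, observations and features, all of whose proper $\epsilon$-models have $N\ge\epsilon^{-\ln\ell/\ln(1/\gamma)}$.*

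With a fixed horizon, proper models include scenario trees and recombining scenario lattices. Here we get the growth rate of the exponent.

**Corollary 4.** *Let $\gamma=1$, and give the environment and the model a fixed horizon $J\ge4$. Every environment has a proper $\epsilon$-model of size $O(d\,\epsilon^{-2J}\ell)$. For some two-action POMDP with $d\le\epsilon^{-4}$, every proper $\epsilon$-model has size at least $\epsilon^{-2J+6}/\ell^{O(1)}$.*

## 5 A Hard Environment

Let $0<\gamma\le1$. Choose integers $H\ge2$, $W\ge\max(H,3000)$, and $n_1,\ldots,n_{H+1}$ such that

$$\gamma^{H+1}\ge W^8\epsilon,\qquad W^8\le n_t\le(\gamma^t/\epsilon)^2W^{-8}\quad(t\le H),\qquad n_{H+1}=W^3. \tag{1}$$

Let $\Sigma_1,\ldots,\Sigma_{H+1}$ be disjoint alphabets with $|\Sigma_t|=n_t$.

The agent's first action has no effect. Then, for $t=1,\ldots,H+1$, it sees an independent uniform symbol $v_t\in\Sigma_t$ and answers with a *label* $\alpha_t\in\{0,1\}$. This answer has discount $\gamma^t$. After the last answer, nothing more is emitted. We write $v^\alpha$ for a labelled symbol. For $1\le t\le H-1$, an element of $E_t=\Sigma_t\times\Sigma_{t+1}$ is an *edge*.

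Every feature vector is zero or a standard basis vector. There are two kinds of coordinates.

- **Early.** For $1\le t\le H-1$, the answer $\alpha_{t+1}$ emits the coordinate $(v_t^{\alpha_t},v_{t+1}^{\alpha_{t+1}})$.
- **Late.** A hidden index $i$ is uniform on $\{1,\ldots,H-1\}$. The last answer emits the coordinate $(v_i,v_{i+1}^{\alpha_{i+1}},v_{H+1}^{\alpha_{H+1}})$.

The hidden state needs only the time, the index $i$, four symbols and two labels. So this is a POMDP with at most $\epsilon^{-8}$ states and $\epsilon^{-2}$ observations, and

$$d\le8HW^3\max_t n_t^2\le\epsilon^{-4}.$$

Since $[-1,1]^d\subseteq\mathcal R$, every $\epsilon$-model has $\hat K$ within Hausdorff distance $\epsilon$ of $K$ in the $L_1$ norm.

For $x\in\mathbb R^d$ and $(u,v)\in E_t$, let $x(u^\alpha,v^\beta)$ be the early coordinate multiplied by $\gamma^{-(t+1)}$. Let $\bar x(u,v^\alpha,j^\beta)$ be the late coordinate multiplied by $(H-1)\gamma^{-(H+1)}$. On $K$, these rescaled coordinates are probabilities: for each $t$, the early block and the late block each sum to one. We sum over any omitted label, and over any symbol replaced by a dot.

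The agent cannot predict future symbols, and all blocks describe the same trajectory. Therefore every $x\in K$ satisfies the following identities, where $(u,v)\in E_t$ and $j\in\Sigma_{H+1}$.

| | Identity | Owner |
|---|---|---|
| I1 | $x(u^\alpha,v)-x(u^\alpha,\cdot)/n_{t+1}=0$ | $u^\alpha$ |
| I2 | $\bar x(u,v^\alpha,\cdot)-x(u,v^\alpha)=0$ | $v^\alpha$ |
| I3 | $\bar x(\cdot,v^\alpha,j)-\bar x(\cdot,v^\alpha,\cdot)/n_{H+1}=0$ | $v^\alpha$ |
| I4 | $\bar x(\cdot,v,j^\alpha)-\bar x(v,\cdot,j^\alpha)=0$, for $v\notin\Sigma_H$ | $j^\alpha$ |
| I5 | $\bar x(u,v,j)=1/(n_tn_{t+1}n_{H+1})$ | none |

The *owner* of an identity is a labelled symbol that appears in all of its coordinates.

## 6 What a Model Must Remember

A *nonnegative $T$-step model* is a finite MDP run for $T$ undiscounted steps, with nonnegative features that may depend on the step. All our lower bounds follow from one statement about these models.

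**Proposition 5.** *Consider a nonnegative $T$-step model with at most $N$ state–action pairs at each step. Suppose that the total $L_1$ norm of its features along any trajectory is at most $F\ge1$, and that*
$$8T\big(T\ln N+\ln(F/\epsilon)\big)\le W.$$
*If $\hat K$ is within $L_1$ Hausdorff distance $\epsilon$ of the set $K$ of Section 5, then*
$$N\ge W^{-4}\prod_{t=2}^H\frac{n_t}{W^7}.$$

Here is the idea of the proof. Give every symbol a random label, and ask the model to match the features of the policy that answers with these labels. A short trajectory in a small model reveals the labels of only a few symbols. We call those symbols *pinned*. A feature cannot be emitted before its labelled symbols are pinned, since otherwise its labels would often be wrong.

When a symbol is pinned, the model cannot already have narrowed down its successor. If only $k$ candidates remained, a policy could choose the label to suit them, and violate I1 by about $\gamma^t/\sqrt k$. This is the source of the alphabet sizes in (1).

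Finally, when a symbol of $\Sigma_{H+1}$ is pinned, the late features still to come form a flow across all the alphabets. The current state of the model determines this flow. So one state must hold a whole path whose symbols were chosen one after another, each from many possibilities. There are too many such paths for a small model.

## 7 Related Work

Successor representations are due to Dayan (1993), and successor features to Barreto et al. (2017). Brantley et al. (2021) collect them over all policies. Grimm et al. (2020) propose keeping only those aspects of a model that matter for values. State abstractions (Li, Walsh and Littman 2006) and approximate information states (Subramanian et al. 2022) give sufficient conditions for a reduced model to be accurate. Our requirement on a model involves only optimal values at the start state.

The closest upper bound is that of Kearns et al. (2002), who also suggest shrinking the number of children with depth. Their lower bound counts simulator calls and is polynomial in $1/\epsilon$. Beck et al. (2025) achieve polynomial query complexity, and Belomestny (2026) studies its dependence on dimension and horizon. In stochastic programming, scenario counts of order $\epsilon^{-2J}$ appear in analyses of sampled trees (Shapiro and Nemirovski 2005; Pflug and Pichler 2026). Corollary 4 shows that the factor of two per stage is needed for any construction.

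A finite-horizon model is also a circuit of maxima, sums and positive scalars. Hertrich and Stargalla (2026) prove exponential lower bounds for exact computation by such circuits, and propose approximation as a next step. Earlier approximation bounds either exclude scalars (Jukna and Seiwert 2020) or pass through extension complexity (Hertrich and Loho 2024). These results concern polytopes from combinatorial optimization. Our sets come from two-action environments with logarithmic horizon, where sampling already gives quasi-polynomial size.

Three ingredients of our proof have precedents. That all continuations from a gate must share certain invariants goes back to Jerrum and Snir (1982). That a large set of random inputs can bias only a few coordinates is a standard entropy argument, used for linear programs by Chan et al. (2016). The removal of negative features is potential shaping (Ng, Harada and Russell 1999), in the form used by Hertrich and Loho (2024). We believe that the hard environment and the argument from the order of pinning are new.

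## 8 Conclusion

In the worst case, the smallest proper MDP with a given successor feature set is as large as a sparse sampling tree, to first order in the exponent. Merging states, optimizing transitions and inventing new actions do not change this.

The result has limits. It is asymptotic, and our constants are far too large for practice. We do not know the sharp constant for signed features, and we do not cover models of unbounded depth. We also do not cover general linear programs or models with hidden state; indeed, the hard environment is its own small POMDP. Whether every successor feature set has a polynomial-size approximating linear program remains open.

# Supplementary material

## A Sparse sampling

We prove Theorem 1(a). Assume without loss of generality that the features span $\mathbb R^d$, so that $\mathcal R$ is the unit ball of a norm. Set

$$L=\frac1{1-\gamma},\qquad J=\left\lceil\frac{\ln(8L/\epsilon)}{\ln(1/\gamma)}\right\rceil,\qquad m_t=\left\lceil\frac{64AL^2J^2\gamma^{2t}}{\epsilon^2}\right\rceil.$$

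Build a tree rooted at $q_1$. For $1\le t<J$, give each state–action pair at depth $t-1$ exactly $m_t$ equally likely children, sampled independently from the environment. Pairs at depth $J-1$ lead to an absorbing state with zero features.

Fix $r\in\mathcal R$. All values lie in $[-L,L]$. Let $b_t$ be the largest absolute bias of the value of a subtree at depth $t$, over all states at its root. Then $b_{J-1}\le\gamma L$. Each of the $A$ averages over children has variance at most $L^2/m_t$, so

$$b_{t-1}\le\gamma b_t+\gamma L\sqrt{A/m_t}.$$

Hence $b_0\le\gamma^JL+\sum_t\gamma^tL\sqrt{A/m_t}\le\epsilon/4$.

Now start uniformly at the roots of $R$ independent trees. The set $\mathcal R$ has a net of radius $\epsilon/(4L)$ with at most $(1+8L/\epsilon)^d$ points. Take $R=O(d\epsilon^{-2}\ell)$. By Hoeffding's inequality, with positive probability the model's value is within $\epsilon/4$ of its mean at every net point. Both value functions are $L$-Lipschitz in $r$, so we have a proper $\epsilon$-model.

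Its size is at most $1+RJA^J\prod_tm_t$. Since $\ln m_t\le2\max(0,\ell-t\ln(1/\gamma))+O(\ln\ell)$, the stated bound follows.

For $\gamma=1$ and horizon $J$, take $L=J$. There is no truncation error, and the same argument gives the upper bound in Corollary 4.

## B The lower bound

We prove Proposition 5. Set $\delta=W^{-2}$ and $\eta=W^{-7}$. The hypotheses imply that $T\le W$, and that every rescaling factor in Section 5 is at most $\eta/\epsilon$. By *mass* we mean a sum of rescaled coordinates.

Each family I1–I5 says that $Bx$ is constant on $K$, for some matrix $B$. Write $\|B\|$ for its largest absolute column sum. Every family has $\|B\|\epsilon\le2\eta$, and I5 has $\|B\|\epsilon\le\eta$. The rows of I1 for a single $t$ have $\|B\|\le2\gamma^{-(t+1)}$.

Let $s_\tau,a_\tau,g_\tau$ be the model's state, action and feature vector at step $\tau$. Let $\hat K_{\tau,s}$ be the set of achievable expectations of $G_\tau=\sum_{\sigma\ge\tau}g_\sigma$ from state $s$ at step $\tau$.

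### Continuations from a state

**Lemma 6.** *Let $Bx$ be constant on $K$. Run any policy in the model, fix $\tau$, and let $\xi,\xi'$ be random vectors in $\hat K_{\tau,s_\tau}$. Then $\mathbb E\|B(\xi-\xi')\|_2\le3\|B\|\epsilon$.*

*Proof.* For a sign vector $z$, let $w_z(s)$ be the maximum minus the minimum of $z^TBx$ over $\hat K_{\tau,s}$. Follow the given policy before step $\tau$, and then either maximize or minimize $z^TBx$. This gives two points of $\hat K$ on which $z^TBx$ differs by $\mathbb Ew_z(s_\tau)$. Both are within $\epsilon$ of $K$, so $\mathbb Ew_z(s_\tau)\le2\|B\|\epsilon$.

For uniform signs $z$ and any vector $c$, Khintchine's inequality says that $\|c\|_2\le\sqrt2\,\mathbb E|z^Tc|$ (Szarek 1976). Apply it with $c=B(\xi-\xi')$, and use $2\sqrt2\le3$. ∎

### Pinned symbols

Let $y$ assign a label to every symbol. A coordinate is *wrong* for $y$ if it contains some $v^\alpha$ with $\alpha\ne y(v)$. The environment policy that answers $y(v)$ to each $v$ emits no wrong coordinates. Choose a model policy $\hat\pi_y$ whose expected features are within $\epsilon$ of that policy's.

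From now on, draw $y$ uniformly and run $\hat\pi_y$. The expected total of the wrong coordinates, before rescaling, is at most $\epsilon$. The expected mass of each block is within $\eta$ of one.

Let $\mathcal F_\tau$ be the history of states and actions through $a_\tau$, and let $\mathcal F_\tau^-$ omit $a_\tau$. Neither includes $y$. Transitions do not depend on $y$, so its posterior given $\mathcal F^-_\tau$ equals its posterior given $\mathcal F_{\tau-1}$.

For a history through step $\tau$, multiply together the probabilities that $\hat\pi_y$ gives to its actions. Let $P_\tau$ be the average of this product over all $y$. Set $D=T\ln N+\ln(F/\epsilon)$, and call step $\tau$ *regular* if $P_\tau\ge e^{-D}$. Since $P_\tau$ is nonincreasing, the regular steps come first.

A symbol $v$ is *pinned* at the first regular step $\tau_v$ for which

$$\Pr(y(v)=1\mid\mathcal F_{\tau_v})\notin[1/4,3/4].$$

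If there is no such step, set $\tau_v=\infty$. Mass emitted at step $\tau$ is *premature* if its coordinate contains a labelled symbol $v^\alpha$ with $\tau_v>\tau$.

**Lemma 7.** *At most $W$ symbols are pinned on any trajectory. The expected premature mass is at most $5\eta$.*

*Proof.* At a regular step, the posterior of $y$ has density at most $1/P_\tau\le e^D$ relative to the uniform distribution. Its relative entropy is therefore at most $D$, and this bounds the sum of the relative entropies of its marginals. By Pinsker's inequality, a marginal outside $[1/4,3/4]$ contributes at least $1/8$. So at most $8D$ symbols are pinned per step, and at most $8TD\le W$ in all.

There are at most $N^T$ complete histories, and each has probability at most its value of $P_T$. So an irregular step occurs with probability at most $N^Te^{-D}=\epsilon/F$. Such trajectories contribute at most $\eta$ to the expected mass.

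At a regular step, a premature coordinate is wrong with conditional probability at least $1/4$. Hence regular steps contribute at most $4\eta$. ∎

### Lower bound: key step

Let $\xi_\tau=\mathbb E[G_\tau\mid\mathcal F_\tau]$, which lies in $\hat K_{\tau,s_\tau}$. For a pinned symbol $v$, abbreviate $\xi_{\tau_v}$ to $\xi_v$. The next lemma says that an identity nearly holds for the features still to come, at the moment when its owner is pinned.

**Lemma 8.** *Let $B$ consist of rows from one of I1–I4. For each $\tau$, let $C_\tau$ be a random set of at most $m$ rows whose owners' symbols are pinned at step $\tau$. Then*
$$\mathbb E\sum_\tau\sum_{c\in C_\tau}|(B\xi_\tau)_c|\le19T\sqrt m\,\|B\|\epsilon.$$

*Proof.* Fix $\tau$. Put $\zeta=\mathbb E[G_\tau\mid\mathcal F^-_\tau,y]$ and $\zeta'=\mathbb E[G_\tau\mid\mathcal F^-_\tau]$. Both lie in $\hat K_{\tau,s_\tau}$.

Let $\chi$ indicate the rows whose owner $v^\alpha$ has $\alpha\ne y(v)$, and let $\circ$ denote the entrywise product. These rows involve only wrong coordinates. Since features are nonnegative, $\mathbb E\|\chi\circ B\zeta\|_1\le\|B\|\epsilon$. Lemma 6 then gives

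$$\mathbb E\|\chi\circ B\zeta'\|_2\le4\|B\|\epsilon.$$

By Jensen's inequality, the same bound holds with $\chi$ replaced by $\mathbb E[\chi\mid\mathcal F^-_\tau]$. This vector is at least $1/4$ on $C_\tau$, because those owners were not pinned before step $\tau$. Thus the restriction of $B\zeta'$ to $C_\tau$ has expected $L_2$ norm at most $16\|B\|\epsilon$.

A second use of Lemma 6 replaces $\zeta'$ by $\xi_\tau$, giving $19\|B\|\epsilon$. Apply Cauchy–Schwarz and sum over $\tau$. ∎

We use the lemma in two ways. In both, each row is evaluated at the step when its owner is pinned.

**(P1)** For I1 and a fixed $t$, take all rows with a pinned owner. Then $m\le2Wn_{t+1}$. By (1), the expected total absolute error is at most
$$54W^{3/2}\sqrt{n_{t+1}}\,\gamma^{-(t+1)}\epsilon\le54W^{-5/2}\le\delta.$$

**(P2)** For any one of I2–I4, take the rows in which both named symbols are pinned. Then $m\le2W^2$, and the expected total absolute error is at most $54W^2\eta\le\delta$.

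### Paths known to the model

For each $(\tau,s)$, fix a point $\psi_{\tau,s}\in\hat K_{\tau,s}$. Set $\kappa=48HW^2$. For each $j\in\Sigma_{H+1}$, list the $\kappa$ edges $e$ with the largest values of $\bar\psi_{\tau,s}(e,j)$, breaking ties in a fixed way.

Call a path $(v_1,\ldots,v_H)$ *known* if all its edges belong to a single one of these lists. The set $\mathcal T$ of known paths is not random, and

$$|\mathcal T|\le TNn_{H+1}\kappa^{H-1}\le W^4N\kappa^{H-1}. \tag{2}$$

For a sequence $\omega=(v_1,\ldots,v_t)$, let $\#(\omega)$ count the known paths that begin with $\omega$.

We now define *good* edges on each trajectory, by induction on $t$. A *chain* is a sequence $(v_1,\ldots,v_t)$ of pinned symbols whose edges are all good. For pinned $u\in\Sigma_t$ and for $v\in\Sigma_{t+1}$, set

$$Z(u)=\sum_\omega\#(\omega),\qquad Z(u,v)=\sum_\omega\#(\omega,v),$$

where the sums range over chains that end at $u$. For $t<H$, define

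$$\mathrm{Bad}(u)=\left\{v\in\Sigma_{t+1}:\ \tau_v\le\tau_u\ \text{ or }\ Z(u,v)>\frac{2Z(u)}{\delta n_{t+1}}\right\}.$$

An edge $(u,v)$ is good if both ends are pinned and $v\notin\mathrm{Bad}(u)$.

Pinning times increase along a chain. So $\mathrm{Bad}(u)$ is determined by the history through $\tau_u$, and the good edges into $v$ are determined by the history through $\tau_v$. Since $\sum_vZ(u,v)=Z(u)$, we also have

$$|\mathrm{Bad}(u)|\le W+\delta n_{t+1}/2\le\delta n_{t+1}.$$

**Lemma 9.** *If some trajectory has a chain that is a known path, then $|\mathcal T|\ge\prod_{t=2}^H\frac{\delta n_t}{2W}$.*

*Proof.* Let $Z_t$ be the sum of $Z(u)$ over pinned $u\in\Sigma_t$. Then $Z_1\le|\mathcal T|$ and $Z_H\ge1$. At most $W$ good edges leave any symbol, so

$$Z_{t+1}=\sum_{(u,v)\in E_t\text{ good}}Z(u,v)\le\frac{2W}{\delta n_{t+1}}Z_t.$$

Multiply these inequalities over $t$. ∎

Combining Lemma 9 with (2) and $2W\kappa/\delta\le W^7$ gives Proposition 5. It remains to find such a trajectory.

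### Lower bound: rest of the proof

We repeatedly use the following consequence of the definition of $\xi_v$. If a set of coordinates is determined at step $\tau_v$, then the expected mass emitted on it from that step onward equals its expected mass in $\xi_v$. Sums involving $\xi_v$ range over pinned $v$. In the first three steps, fix $t\le H-1$ and work with $E_t$.

**Step 1: most early mass is on good edges.** The early block has expected mass at least $1-\eta$, of which at most $5\eta$ is premature. The rest is emitted when both ends of its edge are already pinned. By (P1), the part with $v\in\mathrm{Bad}(u)$ has expectation at most

$$\mathbb E\sum_u\sum_{v\in\mathrm{Bad}(u)}\xi_u(u,v)\le\delta\,\mathbb E\sum_u\xi_u(u,\cdot)+\delta\le\delta(1+\eta)+\delta.$$

Therefore

$$\mathbb E\sum_{(u,v)\in E_t\text{ good}}\xi_v(u,v)\ge1-3\delta.$$

**Step 2: so is most late mass.** Applying (P2) to I2 gives

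$$\mathbb E\sum_{(u,v)\in E_t\text{ good}}\bar\xi_v(u,v,\cdot)\ge1-4\delta. \tag{3}$$

**Step 3: the last symbol is pinned last.** From the mass counted in (3), remove the part with $\tau_j\le\tau_v$. By (P2) for I3, its expectation is at most

$$\mathbb E\sum_{v\in\Sigma_{t+1}}\ \sum_{j:\,\tau_j\le\tau_v}\bar\xi_v(\cdot,v,j)\le\frac W{n_{H+1}}(1+\eta)+\delta=\delta(1+\eta)+\delta.$$

Also remove the premature part. What remains is emitted at or after $\tau_j$.

For pinned $j\in\Sigma_{H+1}$, define $\mu_j(e)=\bar\xi_j(e,j)\ge0$. Say that $(u,v)$ is *good for $j$* if it is good and $\tau_v<\tau_j$. This is determined at step $\tau_j$. We have shown that

$$\mathbb E\sum_j\ \sum_{e\in E_t\text{ good for }j}\mu_j(e)\ge1-7\delta,\qquad\text{while}\qquad\mathbb E\sum_j\mu_j(E_t)\le1+\eta. \tag{4}$$

**Step 4: choosing a trajectory.** For pinned $j$, define four quantities:

- $\rho_j=\mu_j(E_1)$.
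- $b_j$ is the total of $\mu_j$ over all edges that are not good for $j$.
- $c_j$ is the sum, over pinned $v\in\Sigma_2\cup\cdots\cup\Sigma_{H-1}$, of the absolute difference between the $\mu_j$-mass entering and leaving $v$.
- $\Delta_j=\max_e|\mu_j(e)-\bar\psi_{\tau,s_\tau}(e,j)|$, where $\tau=\tau_j$.

By (4),

$$\mathbb E\sum_j\rho_j\ge1-7\delta,\qquad\mathbb E\sum_jb_j\le8H\delta,\qquad\mathbb E\sum_j\|\mu_j\|_1\le H.$$

By (P2) for I4, $\mathbb E\sum_jc_j\le\delta$. Applying Lemma 6 to I5 at each step, and using that at most $W$ symbols are pinned, gives $\mathbb E\sum_j\Delta_j\le3WT\eta\le3W^2\eta$.

Consequently there are a trajectory and a pinned $j$ for which

$$\rho_j>4b_j+4c_j+12W^2\Delta_j+\frac{\|\mu_j\|_1}{4H}. \tag{5}$$

Indeed, after summing over $j$ and taking expectations, the left side is at least $1-7\delta$. The right side is at most $32/W+4\delta+36W^{-3}+1/4$, which is less than $1/2$.

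Fix this trajectory and this $j$, and put $\theta=\rho_j/(4W^2)>0$.

**Step 5: finding a chain.** Call an edge *heavy* if it is good for $j$ and has $\mu_j(e)\ge\theta$. Let $R_1=\Sigma_1$, and let $R_{t+1}$ be the set of endpoints of heavy edges leaving $R_t$. All symbols in $R_2,\ldots,R_H$ are pinned.

Mass $\rho_j$ leaves $R_1$. As we follow it through the successive sets $R_t$, we lose at most

- $b_j$ on edges that are not good for $j$,
- $W^2\theta$ on edges that are good for $j$ but not heavy, and
- $c_j$ through imbalance at symbols.

By (5), these losses total less than $\rho_j/2$. So $R_H$ is nonempty, and there is a path of heavy edges from $\Sigma_1$ to $\Sigma_H$. This path is a chain.

**Step 6: the chain is known.** Write $\psi=\psi_{\tau,s_\tau}$ for $\tau=\tau_j$. By (5), we have $\Delta_j<\theta/3$ and $\|\mu_j\|_1<16HW^2\theta$.

Each edge of the chain therefore has $\bar\psi(e,j)\ge2\theta/3$. Conversely, each edge with $\bar\psi(e,j)\ge2\theta/3$ has $\mu_j(e)\ge\theta/3$, so there are at most $48HW^2=\kappa$ such edges. All of them belong to the list for $(\tau,s_\tau,j)$. The chain is thus a known path, and Proposition 5 is proved. ∎

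## C Proofs of the main results

First suppose that $\gamma<1$. Take $H$ and each $n_t$ as large as (1) allows, and set $h=\ln(1/\epsilon)-8\ln W$. Then $H=h/\ln(1/\gamma)+O(1)$ and $n_t/W^7\ge(\gamma^t/(\epsilon W^8))^2$. So Proposition 5 gives

$$\ln N\ge2\sum_{t=2}^H\big(h-t\ln(1/\gamma)\big)-4\ln W=\frac{h^2}{\ln(1/\gamma)}-O(\ell). \tag{6}$$

In every case below we may assume that $\ln N\le\ell^3$, since otherwise there is nothing to prove.

**Theorem 1(b).** Build the environment with accuracy $2\epsilon$ and $W=\lceil\ell^8\rceil$. A proper model has nonnegative features of $L_1$ norm at most one. Truncate it after $T=\lceil\ell^2\rceil$ steps, and absorb the discount into its features. This adds error at most $\epsilon$, and we may take $F=1/(1-\gamma)$. We have $8TD=O(\ell^7)\le W$, so (6) applies with $h=\ell-O(\ln\ell)$. ∎

**Corollary 3.** Use the same construction with $n_t=W^8$ for all $t\le H$. The POMDP now has size $\ell^{O(1)}$. Proposition 5 gives $N\ge W^{H-5}$, so $\ln N\ge(8-o(1))\,\ell\ln\ell/\ln(1/\gamma)$. ∎

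**Corollary 4.** Take $\gamma=1$, $H=J-2$, $W=\lceil\ell^4\rceil$, and each $n_t$ as large as (1) allows. A proper model of horizon $J$ has $T=F=J$. The product in Proposition 5 has $J-3$ factors, each at least $\epsilon^{-2}W^{-16}$. The upper bound was proved in Section A. ∎

**Theorem 2.** Build the environment with accuracy $\epsilon'=(4\epsilon)^{1/5}$ and $W=\lceil p^7\rceil$. Then $d\le(\epsilon')^{-4}$.

Truncate the model after $T=\lceil p^3\rceil$ steps, and absorb its discount. The discarded tail has $L_1$ norm at most $pde^{p-p^2}\le\epsilon$. So the truncated set $\hat K$ is within $2\epsilon$ of $K$.

To remove negative features, let $o_{\tau,s}$ be the coordinatewise minimum of $\hat K_{\tau,s}$, with $o_{T+1,s}=0$. Replace each feature vector by

$$g'_\tau(s,a)=g_\tau(s,a)+\mathbb E[o_{\tau+1,s'}\mid s,a]-o_{\tau,s}.$$

The Bellman equation for minimizing each coordinate shows that $g'\ge0$. The added terms telescope in expectation, so the new set is $\hat K-o$, where $o$ is the coordinatewise minimum of $\hat K$.

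Every coordinate has minimum zero on $K$, since some policy avoids it. Hence $\|o\|_\infty\le2\epsilon$, and the new set is within $2\epsilon(d+1)\le\epsilon'$ of $K$.

For the new model we may take $F=pde^p(1+2Td)$. Then $8TD=O(p^6\ell^3)\le W$. We can therefore apply (6) with

$$h=\ln(1/\epsilon')-8\ln W=\tfrac{8}{75}\,\ell-O(1).$$

Since $(8/75)^2>1/100$, the theorem follows. ∎
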